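\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}_{*}}
\newcommand{\Cb}{C_b^\infty}
\newcommand{\PWM}{\mathcal{M}}
\newcommand{\ol}{\overline}

\title{Exact averaging of PWM-induced signal injection\\ in exponentially stable regulation loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a smooth single-input plant fed by fast, unsaturated PWM, and controlled with virtual measurements decoded from the PWM ripple. Surroop, Combes, Martin and Rouchon described an idealized version of this loop up to a remainder of second order in the PWM period. We treat the loop with a causal demodulator inside it. When the control law is time-invariant and exponentially stabilizes an equilibrium, we show that averaging leaves \emph{no remainder}: apart from a start-up term that decays at the rate of the PWM, the state is exactly a periodic ripple map applied to a solution of a smooth autonomous system. For exponentially stable time-varying loops the remainder is of arbitrarily high order, and an example shows that it cannot always be removed.
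\end{abstract}

\section{Introduction}\label{sec:intro}
A fast oscillation in the input of a system leaves a small ripple in its output, and this ripple may reveal states that the output itself hides. The technique originates in the control of electric motors at low speed~\cite{JL,CL}. It was given a general form in~\cite{Combes}, where the decoded ripple is treated as a ``virtual measurement''. Surroop, Combes, Martin and Rouchon~\cite{SCMR} showed that nothing has to be added to the input when the single-input plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad y=h(x)
\end{equation}
is fed through Pulse Width Modulation (PWM). Let $\eps$ be the PWM period, and let $\ol x,\ol u$ come from an exponentially stable ideal loop without PWM. Their main theorem gives
\begin{equation}\label{eq:old}
x(t)=\ol x(t)+\eps g\bigl(\ol x(t)\bigr)s_1\bigl(\ol u(t),\tfrac t\eps\bigr)+\bO(\eps^2),\qquad t\ge0,
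\end{equation}
where $s_1$ is a known triangular wave. The output ripple thus carries the Lie derivative $L_gh=h'g$.

This leaves two questions. The first is what the remainder in~\eqref{eq:old} contains. The second is what happens when the demodulated signals are really fed back: \eqref{eq:old} is proved for a feedback that is a function of the state, and the demodulator, which recovers $L_gh$ up to $\bO(\eps)$, is analyzed separately. The method has since been applied to three-phase motors, with the estimate kept outside the loop~\cite{IECON}. Demodulators of any order exist for signals whose expansion is given in advance~\cite{Demod}, and a third-order analysis exists for an external probing signal~\cite{Third}.

We answer both questions for smooth data and an unsaturated modulator. Section~\ref{sec:pwm} describes a demodulator that uses finitely many samples per period and no model of the plant. It estimates $h$, $L_gh$, and more generally the functions $L_{f\pm g}^jh$. In section~\ref{sec:averaging} we close the loop through it. Suppose the control law is time-invariant and the ideal loop has an exponentially stable equilibrium. We prove that, for small $\eps$ and on any compact part of the basin of attraction, the joint state $X$ of plant and controller satisfies
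\begin{equation}\label{eq:new}
X(t)=\Psi_\eps\bigl(z(t),\tfrac t\eps\bigr)+\bO\bigl(\eps^2e^{-t/\eps}\bigr),\qquad \dot z=F_\eps(z),\qquad t\ge 0.
\end{equation}
Here $F_\eps$ is smooth and $\bO(\eps^2)$-close to the ideal vector field, and $\Psi_\eps$ is a near-identity change of variables, $1$-periodic in its second argument. The error term is due only to the initialization of the demodulator, and vanishes for a suitable one. For exponentially stable time-varying loops, a similar formula holds with an additional error $\bO(\eps^N)$, where $N$ is arbitrary. Section~\ref{sec:demod} shows that the virtual measurements are obtained up to $\bO(\eps^2)$ in closed loop, after start-up, and bounds the effect of noise. Section~\ref{sec:examples} shows that $F_\eps$ cannot be replaced by the ideal vector field, and that \eqref{eq:new} has no analogue for general time-periodic laws.

Averaging theorems normally keep a remainder, which is a power of $\eps$ for smooth systems~\cite{SVM} and is exponentially small for analytic ones~\cite{Neishtadt}; see~\cite{GV} for near-identity maps. For nonsmooth systems, we mention the averaging of PWM feedback in~\cite{LB}, the second-order theory of~\cite{AES}, and the expansions used in~\cite{LNR,ZB} to find periodic solutions. The idea that removes the remainder comes from the local theory of contractions: two contractions with enough common derivatives at their fixed point are smoothly conjugate~\cite{Sternberg,Nelson}. Its link with a local nonlinear Floquet theory is developed in~\cite{LLZ}. We need a version that holds on compact parts of the basin, with estimates that survive as $\eps\to0$ and the contraction rate tends to one. We also use two classical devices, the graph transform~\cite{HPS} and modified equations~\cite[chapter IX]{HLW}. All three are proved below in the form required.

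We use the following conventions:
\begin{itemize}
\item $\Cb$ is the class of smooth maps that are bounded together with each of their derivatives, and $\|S\|_j:=\max_{i\le j}\sup\|D^iS\|$;
\item constants $C$ and the symbol $\bO$ are uniform in small $\eps$, in time and in the admissible initial data;
\item a family of maps $S_\eps$ is $\Os(\eps^p)$ if, for every $j$, it is $C^j$ with $\|S_\eps\|_j\le C_j\eps^p$ as soon as $\eps$ is below a threshold depending on $j$;
\item the family is \emph{expandable} if there are $S_0,S_1,\ldots\in\Cb$ with $S_\eps=\sum_{i<p}\eps^iS_i+\Os(\eps^p)$ for every $p$.
\end{itemize}

\section{PWM and its virtual measurements}\label{sec:pwm}
We scale $g$ so that the PWM levels are $\pm1$, and start each period at a minimum of the carrier. The carrier is then $c(t/\eps)$, where $c$ is $1$-periodic and $c(\sigma)=1-|4\sigma-2|$ on $[0,1]$. As in~\cite{SCMR}, the control is compared with the carrier continuously, so that the plant receives $\PWM(u(t),t/\eps)$, with
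\[
\PWM(u,\sigma):=\sign\bigl(u-c(\sigma)\bigr).
\]
For $|u|<1$, the function $s_0(u,\sigma):=\PWM(u,\sigma)-u$ has zero mean in $\sigma$. Its periodic primitive is
\begin{equation}\label{eq:s1}
s_1(u,\sigma):=\int_0^\sigma s_0(u,s)\,ds=
\begin{cases}
(1-u)\sigma, & 0\le\sigma\le\frac{1+u}4,\\
(1+u)(\frac12-\sigma), & \frac{1+u}4\le\sigma\le\frac{3-u}4,\\
(1-u)(\sigma-1), & \frac{3-u}4\le\sigma\le1.
\end{cases}
\end{equation}
It is Lipschitz in both arguments and satisfies $s_1(u,1-\sigma)=-s_1(u,\sigma)$. Hence
\begin{equation}\label{eq:moments}
\int_0^1s_1\,d\sigma=\int_0^1s_0s_1\,d\sigma=\int_0^1\sigma s_0\,d\sigma=0.
\end{equation}

Between two switchings the plant follows one of the vector fields $f_\pm:=f\pm g$, and the derivatives of $y$ are the functions $L_{f_\pm}^jh$. We therefore fix an integer $r\ge1$ and take as measurement vector
\[
H:=\bigl(L_{f_+}^jh,\;L_{f_-}^jh\bigr)_{0\le j\le r}.
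\]
For $r=1$, it contains the same information as $(h,L_fh,L_gh)$. The virtual measurement of~\cite{SCMR} is $\eps L_gh$. We drop the factor $\eps$, as does the controller in the example of that paper, so that $L_gh$ may act on the loop with a gain of order one.

Reading output slopes during PWM pulses is a familiar practice in motor drives~\cite{Schroedl,Hua}, and our demodulator is built on it. We shall have $|u|\le1-4\theta$ for some $\theta\in(0,\frac14)$. The two switchings of a period then cut it into three pulses, each of length at least $\theta\eps$. Fix nodes $0\le b_0<\dots<b_{r+1}\le\theta$. At a switching instant $\tau$, interpolate the samples $y(\tau-\eps b_i)$ by a polynomial of degree at most $r+1$, and likewise the samples $y(\tau+\eps b_i)$. The derivatives of order $0,\dots,r$ of these polynomials at $\tau$ estimate $L_{f_+}^jh$ on the side where the input is $+1$, and $L_{f_-}^jh$ on the other side. Call $Y_\tau$ the resulting estimate of $H(x(\tau))$.

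Let $t_k:=k\eps$, and let $\tau_1,\tau_2$ be the switching instants in $[t_k,t_{k+1}]$. The demodulator is
\begin{equation}\label{eq:demod}
m_{k+1}:=\tfrac12\bigl(Y_{\tau_1}+Y_{\tau_2}\bigr),\qquad
\widehat Y(t_k+\eps\sigma):=m_k+\bigl(\sigma+\tfrac12\bigr)(m_k-m_{k-1}),\quad 0\le\sigma<1.
\end{equation}
The mean cancels the leading ripple of $H(x)$, and the extrapolation compensates for the delay. The scheme is causal, and its memory is $(m_k,m_{k-1})$.

\section{Exact averaging of the closed loop}\label{sec:averaging}
The assumptions and Theorem~\ref{thm:main} are given in section~\ref{sec:main}, and the proof in section~\ref{sec:proof}. The proof works with the map that advances the loop by one period, which is smooth although the differential equation is discontinuous.

\subsection{Main result}\label{sec:main}
Consider a dynamic control law designed as if $H(x)$ were measured and there were no PWM. It gives the \emph{ideal loop}
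\begin{equation}\label{eq:ideal}
\dot{\ol x}=f(\ol x)+g(\ol x)\ol u,\qquad
\ol u=\alpha\bigl(\ol\eta,H(\ol x),t\bigr),\qquad
\dot{\ol\eta}=a\bigl(\ol\eta,H(\ol x),t\bigr).
\end{equation}
With $X:=(x,\eta)$, we write it as $\dot{\ol X}=F_0(\ol X,t)$. We also set $\kappa(X,t):=\alpha(\eta,H(x),t)$ and $G(X):=(g(x),0)$. The \emph{implemented loop} is
\begin{equation}\label{eq:loop}
\dot x=f(x)+g(x)\PWM\bigl(u,\tfrac t\eps\bigr),\qquad
u=\alpha(\eta,\widehat Y,t),\qquad
\dot\eta=a(\eta,\widehat Y,t),
\end{equation}
where $\widehat Y$ is computed from $y=h(x)$ by~\eqref{eq:demod}. Given a compact set $K$ and a constant $M$, we call the initial data \emph{admissible} if
\[
X(0)\in K,\qquad |m_0-H(x(0))|\le M\eps,\qquad |m_{-1}-H(x(0))|\le M\eps.
\]
For $M$ large enough, the last two conditions are met by running the modulator with $u=0$ during the two periods before $t=0$.

We use the following assumptions.
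\begin{itemize}
\item[(A1)] The maps $f,g,h,\alpha,a$ are $\Cb$ (with $t\in\Rset$), and $|\alpha|\le1-4\theta$.
\item[(A2)] There are $C_0,\lambda>0$ such that, along every solution of~\eqref{eq:ideal} with $\ol X(0)\in K$, the transition matrix of the linearized equation satisfies $\|R(t,s)\|\le C_0e^{-\lambda(t-s)}$ for $t\ge s\ge0$.
\item[(A3)] The maps $\alpha,a$ do not depend on $t$, and $K$ lies in the basin of attraction of an equilibrium $X_*$ of~\eqref{eq:ideal} with Hurwitz Jacobian.
\end{itemize}
Assumption (A3) describes regulation. It implies (A2), since the solutions from $K$ then converge to $X_*$ exponentially and uniformly.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and fix $M$ and an integer $N\ge3$. For $\eps$ small enough, there are a smooth vector field $F_\eps$ and a map $\Psi_\eps$, $1$-periodic in $\sigma$, with
\begin{align}
F_\eps&=F_0+\eps^2F_2+\dots+\eps^{N-1}F_{N-1}+\Os(\eps^N),\label{eq:F}\\
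\Psi_\eps(z,t,\sigma)&=z+\eps G(z)s_1\bigl(\kappa(z,t),\sigma\bigr)+\bO(\eps^2).\label{eq:Psi}
\end{align}
The $F_j\in\Cb$ do not depend on $\eps$ or $N$. The map $(\Psi_\eps-z)/\eps$ is uniformly Lipschitz in $(z,t)$, and for $0\le\sigma<1$ it is made of three pieces, one per pulse, each bounded in $C^N$ uniformly in $\eps$. Moreover, the following holds.
\begin{itemize}
\item[(i)] For all admissible data, \eqref{eq:demod} and \eqref{eq:loop} have a unique solution on $t\ge0$, with exactly two switchings per period. Let $\ol X$ be the ideal solution with $\ol X(0)=X(0)$. There is a solution of $\dot z=F_\eps(z,t)$ such that $z(t)=\ol X(t)+\bO(\eps^2)$ and
\begin{equation}\label{eq:allorders}
\bigl|X(t)-\Psi_\eps\bigl(z(t),t,\tfrac t\eps\bigr)\bigr|\le C\bigl(\eps^2e^{-t/\eps}+\eps^N\bigr),\qquad t\ge0.
\end{equation}
\item[(ii)] Under (A3), $F_\eps$ and $\Psi_\eps$ can be chosen independent of $t$ and such that
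\begin{equation}\label{eq:exact}
\bigl|X(t)-\Psi_\eps\bigl(z(t),\tfrac t\eps\bigr)\bigr|\le C\eps^2e^{-t/\eps},\qquad t\ge0.
\end{equation}
If $M$ is large enough, every $X(0)\in K$ has an admissible initial memory for which the left-hand side is identically zero.
\end{itemize}
\end{theorem}

In particular, $\Psi_\eps(\cdot,t,\sigma)$ is a bi-Lipschitz homeomorphism, uniformly in $t$ and $\sigma$. Part~(ii) thus says that, once the demodulator has settled, the switched loop is a smooth autonomous system seen in periodically moving coordinates. Keeping only the leading terms gives back~\eqref{eq:old}, now for the implemented loop.

\begin{corollary}\label{cor}
Under (A1) and (A2), for small $\eps$, admissible data and all $t\ge0$,
\begin{align*}
x&=\ol x+\eps g(\ol x)s_1(\ol u,\tfrac t\eps)+\bO(\eps^2),\qquad \eta=\ol\eta+\bO(\eps^2),\\
y&=h(\ol x)+\eps L_gh(\ol x)s_1(\ol u,\tfrac t\eps)+\bO(\eps^2).
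\end{align*}
\end{corollary}
\begin{proof}
Insert~\eqref{eq:Psi} and $z=\ol X+\bO(\eps^2)$ in~\eqref{eq:allorders}, and expand $h$.
\end{proof}

\begin{remark}\label{rem:cutoff}
The global bounds in (A1) are a convenience. Suppose the ideal solutions from $K$ are uniformly bounded, $\sup|\ol u|<1$ along them, and the data and their derivatives are bounded on bounded sets, uniformly in $t$. Cutoffs and a smooth saturation of $\alpha$ then produce (A1) without changing the loop near these solutions. By Corollary~\ref{cor} and Theorem~\ref{thm:demod} below, the implemented loop stays in the unmodified region.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We first deduce the theorem from six lemmas, which are then stated and proved. Write $\xi:=(X,t)$ and $\pi_X\xi:=X$. For a vector field $F(X,t)$, let $\varphi_F^s$ be the flow of $(F,1)$ in the variable $\xi$. The state of the loop at the start of a period is described by
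\[
\xi_k:=\bigl(X(t_k),t_k\bigr),\qquad w_k:=\bigl(m_k-H(x(t_k)),\;m_{k-1}-H(x(t_k))\bigr).
\]
For $w=(w^1,w^2)$, set $Pw:=(0,w^1)$ and $|w|:=\max(|w^1|,|w^2|/8)$, so that $\|P\|\le1/8$.

By Lemma~\ref{lem:map}, as long as $w_k$ is small the loop is well posed and obeys a smooth recursion
\begin{equation}\label{eq:map}
\xi_{k+1}=\xi_k+\eps A(\xi_k,w_k,\eps),\qquad w_{k+1}=Pw_k+\eps B(\xi_k,w_k,\eps).
\end{equation}
By Lemma~\ref{lem:graph}, $w_k$ remains $\bO(\eps)$, and \eqref{eq:map} has an invariant graph $w=W(\xi)$ on which it reduces to
\[
Q(\xi):=\xi+\eps A\bigl(\xi,W(\xi),\eps\bigr).
\]
The same lemma gives an orbit $\zeta_k=Q^k(\zeta_0)$, with time components $t_k$, such that
\begin{equation}\label{eq:phase}
|\xi_k-\zeta_k|+\eps|w_k-W(\zeta_k)|\le C\eps\,4^{-k}|w_0-W(\xi_0)|.
\end{equation}
Let $\Phi_\sigma(\xi)$ be the value of $X$ at phase $\sigma\in[0,1]$ of a period that starts from $(\xi,W(\xi))$. Since $w_0-W(\xi_0)=\bO(\eps)$, the Lipschitz statement of Lemma~\ref{lem:map} turns~\eqref{eq:phase} into
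\begin{equation}\label{eq:transient}
|X(t_k+\eps\sigma)-\Phi_\sigma(\zeta_k)|\le C\eps^2e^{-k-\sigma}.
\end{equation}
The left-hand side is zero if $w_0=W(\xi_0)$, a choice which is admissible for large $M$.

Lemma~\ref{lem:modified} provides a field $F^{[N]}=F_0+\sum_{j=2}^{N-1}\eps^jF_j$ whose time-$\eps$ flow is $Q+\Os(\eps^{N+1})$. For~(i), we take $F_\eps:=F^{[N]}$ and $\Lambda:=\id$. For~(ii), we take the field $F_\eps$ and the diffeomorphism $\Lambda$ of Lemma~\ref{lem:exact}, with $\Lambda$ leaving $t$ unchanged. In both cases we define
\begin{equation}\label{eq:defPsi}
\Psi_\eps(z,t,\sigma):=\Phi_\sigma\Bigl(\Lambda\bigl(\varphi_{F_\eps}^{-\eps\sigma}(z,t)\bigr)\Bigr),\qquad0\le\sigma<1,
\end{equation}
and extend periodically. The regularity of $\Psi_\eps$ follows from Lemma~\ref{lem:map}, $W=\Os(\eps)$ and $\|\Lambda-\id\|_N=\bO(\eps^N)$. Formula~\eqref{eq:Psi} follows from~\eqref{eq:first} in Lemma~\ref{lem:second}, as $s_1$ is Lipschitz. If the law does not depend on $t$, neither do $A$, $B$, $W$, $F_\eps$ and $\Psi_\eps$.

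Let $z$ be the solution of $\dot z=F_\eps(z,t)$ with $\Lambda(z(0),0)=\zeta_0$. Then $z(0)=X(0)+\bO(\eps^2)$, and for $t=t_k+\eps\sigma$,
\begin{equation}\label{eq:along}
\Psi_\eps\bigl(z(t),t,\tfrac t\eps\bigr)=\Phi_\sigma\bigl(\Lambda(z(t_k),t_k)\bigr).
\end{equation}
To compare solutions, write $T_k(X):=\pi_X\varphi^\eps_{F_\eps}(X,t_k)$. We have $DT_k(X)=I+\eps\partial_XF_0(X,t_k)+\bO(\eps^2)$, and $R(t_{k+1},t_k)$ has the same expansion with $X=\ol X(t_k)$. Hence
\begin{equation}\label{eq:linear}
T_k(X+d)-T_k(X)=R(t_{k+1},t_k)d+\eps\,\bO\bigl((\eps+|X-\ol X(t_k)|+|d|)\,|d|\bigr).
\end{equation}
By~\eqref{eq:F}, $T_k(\ol X(t_k))=\ol X(t_{k+1})+\bO(\eps^3)$. So Lemma~\ref{lem:stab} applies to $d_k=z(t_k)-\ol X(t_k)$ with $\mu=\eps^2$. With Gronwall's lemma inside each period, this gives $z=\ol X+\bO(\eps^2)$ for all $t\ge0$.

In case~(i), we have $\pi_X\zeta_{k+1}=T_k(\pi_X\zeta_k)+\bO(\eps^{N+1})$. By~\eqref{eq:linear} at $X=z(t_k)$, Lemma~\ref{lem:stab} applies to $d_k=\pi_X\zeta_k-z(t_k)$ with $\mu=\eps^N$. Thus $d_k=\bO(\eps^N)$, and \eqref{eq:transient} and~\eqref{eq:along} give~\eqref{eq:allorders}.

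In case~(ii), $z$ stays in the neighborhood where Lemma~\ref{lem:exact} gives $Q\circ\Lambda=\Lambda\circ\varphi_{F_\eps}^\eps$. Therefore $\Lambda(z(t_k),t_k)=\zeta_k$ for every $k$, and \eqref{eq:transient} is exactly~\eqref{eq:exact}. This proves the theorem. \hfill$\square$

\medskip
In the lemmas, a period may start at any value $t$ of the time that enters $\alpha$ and $a$; the phase of the carrier always starts at $\sigma=0$.

\begin{lemma}\label{lem:map}
There are $\rho,\eps_0>0$ such that, for all $\xi$, $|w|\le\rho$ and $\eps\le\eps_0$, the period starting from $(\xi,w)$ has a unique solution, with exactly two switchings. It has the form $X+\eps S(\xi,w,\sigma,\eps)$, where $S$ is uniformly Lipschitz in $(\xi,w)$ and coincides on each pulse with a $\Cb$ map. The next state is given by~\eqref{eq:map}, with $A,B\in\Cb$ and $A(\xi,0,0)=(F_0(\xi),1)$. Errors of size $\delta$ in the samples of this period only add a term $\bO(\delta\eps^{-r})$ to the second equation of~\eqref{eq:map}.
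\end{lemma}
\begin{proof}
During the period, $\widehat Y=H(x)+w^1+(\sigma+\frac12)(w^1-w^2)$, where $x$ is the initial state of the plant. Hence $d\eta/d\sigma=\eps a(\eta,\widehat Y,t+\eps\sigma)$ can be solved without reference to the motion of the plant. The resulting control $u$ is a $\Cb$ function of $(\xi,w,\sigma,\eps)$, including at $\eps=0$, and $|\partial_\sigma u|\le C(\eps+|w|)\le1$ for small $\rho,\eps_0$. The carrier has slopes $\pm4$ and $|u|\le1-4\theta$. So there is exactly one crossing on each ramp, at phases given by
\begin{equation}\label{eq:switch}
4\sigma_1=1+u(\sigma_1),\qquad4\sigma_2=3-u(\sigma_2).
\end{equation}
These are $\Cb$ functions of $(\xi,w,\eps)$ by the implicit function theorem. They satisfy $\sigma_1\in[\theta,\frac12-\theta]$ and $\sigma_2\in[\frac12+\theta,1-\theta]$, so each set of samples lies in a single pulse.

The plant follows in turn the flows of $f_+$, $f_-$ and $f_+$. On each pulse, the displacement of $X$ is thus a $\Cb$ function vanishing at $\eps=0$, hence $\eps$ times a $\Cb$ function. The map $S$ is a continuous selection of three uniformly Lipschitz maps on a convex set, so it is uniformly Lipschitz. Taking $\sigma=1$ defines $A$. For $w=0$ and $\eps=0$ the control is the constant $\kappa(\xi)$, which is also the mean of the pulses; this gives $A(\xi,0,0)$.

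At a switching instant $\tau$, Taylor's formula along the relevant flow reads
\[
y(\tau+\eps b)=\sum_{j\le r+1}\frac{(\eps b)^j}{j!}L^j_{f_\pm}h\bigl(x(\tau)\bigr)+\eps^{r+2}\varrho_\pm\bigl(x(\tau),b,\eps\bigr),\qquad \varrho_\pm\in\Cb.
\]
Interpolation reproduces the polynomial part. The $j$th derivative of the interpolant is a fixed linear combination of the samples, divided by $\eps^j$. As $j\le r$, the difference $Y_\tau-H(x(\tau))$ is $\eps^2$ times a $\Cb$ function, plus $\bO(\delta\eps^{-r})$ if there are errors. Denoting next values by a superscript $+$, we have
\begin{equation}\label{eq:wplus}
w^+=\bigl(m^+-H(x^+),\;w^1+H(x)-H(x^+)\bigr).
\end{equation}
Without errors, $w^+-Pw$ is therefore $\Cb$ and vanishes at $\eps=0$. This defines $B$.
\end{proof}

\begin{lemma}\label{lem:graph}
For small $\eps$ there is an expandable map $W=\Os(\eps)$ such that $Q$ is a diffeomorphism and
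\begin{equation}\label{eq:invariance}
W\circ Q=PW+\eps B(\cdot,W,\eps).
\end{equation}
If $w_0=\bO(\eps)$, the orbit of~\eqref{eq:map} exists for all $k\ge0$, has $w_k=\bO(\eps)$, and satisfies~\eqref{eq:phase} for an orbit $\zeta_k$ of $Q$ with the same time components as $\xi_k$.
\end{lemma}
\begin{proof}
Fix $j\ge2$. For a map $V$ with $\|V\|_j\le\rho$, set $Q_V:=\id+\eps A(\cdot,V,\eps)$. For small $\eps$ this is a diffeomorphism, with $\|Q_V^{-1}-\id\|_j\le C\eps$. By the chain rule, composition with $Q_V^{-1}$ multiplies $\|\cdot\|_j$ by at most $1+C\eps$. The graph transform
\[
\Gamma V:=\bigl(PV+\eps B(\cdot,V,\eps)\bigr)\circ Q_V^{-1}
\]
thus satisfies $\|\Gamma V\|_j\le\frac14\|V\|_j+C_j\eps$, and preserves the ball $\|V\|_j\le2C_j\eps$. On this ball $\|Q_V^{-1}-Q_{\tilde V}^{-1}\|_0\le C\eps\|V-\tilde V\|_0$, so that $\|\Gamma V-\Gamma\tilde V\|_0\le\frac14\|V-\tilde V\|_0$. The iterates $\Gamma^k0$ therefore converge uniformly to a solution $W$ of~\eqref{eq:invariance}. By the Arzel\`a--Ascoli theorem, $W$ is $C^{j-1}$ with $\|W\|_{j-1}\le2C_j\eps$. The iterates do not depend on $j$, hence $W=\Os(\eps)$.

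With $A$ and $B$ evaluated at $(\xi,W(\xi),\eps)$, equation~\eqref{eq:invariance} can be written
\[
W(\xi)=\eps(I-P)^{-1}\Bigl(B-\int_0^1DW(\xi+s\eps A)\,A\,ds\Bigr).
\]
If $W$ has an expansion with remainder $\Os(\eps^p)$, so does the bracket, by Taylor's formula. Then $W$ has one with remainder $\Os(\eps^{p+1})$. By induction, $W$ is expandable.

Now let $e_k:=w_k-W(\xi_k)$. Subtracting~\eqref{eq:invariance} from~\eqref{eq:map} gives
\[
|\xi_{k+1}-Q(\xi_k)|\le C\eps|e_k|,\qquad|e_{k+1}|\le\bigl(\tfrac18+C\eps\bigr)|e_k|\le\tfrac14|e_k|.
\]
So $w_k=\bO(\eps)$ for all $k$. Since $Q^{-1}$ is $2$-Lipschitz, we have for $i\ge k$
\[
|Q^{k-i-1}(\xi_{i+1})-Q^{k-i}(\xi_i)|\le2^{i+1-k}C\eps\,4^{-i}|e_0|.
\]
Hence $\zeta_k:=\lim_{i\to\infty}Q^{k-i}(\xi_i)$ exists, is an orbit of $Q$ with the stated time components, and lies within $4C\eps4^{-k}|e_0|$ of $\xi_k$. Together with the bound on $e_k$, this gives~\eqref{eq:phase}.
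\end{proof}

The next lemma uses the symmetry of the carrier and the particular form of~\eqref{eq:demod}. It explains why \eqref{eq:F} has no term of order $\eps$.

\begin{lemma}\label{lem:second}
Consider the period starting from $(\xi,W(\xi))$, with $\xi=(X,t)$. Let $\ol X(\sigma):=\pi_X\varphi_{F_0}^{\eps\sigma}(\xi)$. Uniformly in $\xi$ and $\sigma$,
\begin{align}
\Phi_\sigma(\xi)&=\ol X(\sigma)+\eps G(X)s_1\bigl(\kappa(\xi),\sigma\bigr)+\bO(\eps^2),\label{eq:first}\\
\widehat Y(\sigma)&=H\bigl(\ol x(\sigma)\bigr)+\bO(\eps^2),\label{eq:Yloc}\\
Q(\xi)&=\varphi_{F_0}^\eps(\xi)+\bO(\eps^3).\label{eq:third}
\end{align}
\end{lemma}
\begin{proof}
Let $u_0:=\kappa(\xi)$, and let $v(\sigma)=\pm1$ be the input of the plant. When arguments are omitted, $f,g,H$ are evaluated at the initial $x$, and $s_0,s_1$ at $(u_0,\sigma)$. As $W=\bO(\eps)$, we have $u=u_0+\bO(\eps)$. By~\eqref{eq:switch}, $v=u_0+s_0$ outside a set of measure $\bO(\eps)$. Integrating~\eqref{eq:loop} gives~\eqref{eq:first}.

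Set $\dot H:=H'(f+gu_0)$. By~\eqref{eq:switch}, $\sigma_1+\sigma_2=1+\bO(\eps)$, so the values of $s_1$ at $\sigma_1$ and $\sigma_2$ cancel up to $\bO(\eps)$. Hence~\eqref{eq:first} gives
\[
m^+=H+\tfrac\eps2\dot H+\bO(\eps^2),\qquad H(x^+)=H+\eps\dot H+\bO(\eps^2).
\]
We insert this in~\eqref{eq:wplus}, where $w^+=W(Q(\xi))=W(\xi)+\bO(\eps^2)$, and obtain
\[
W(\xi)=\bigl(-\tfrac12\eps\dot H,\,-\tfrac32\eps\dot H\bigr)+\bO(\eps^2).
\]
Thus $\widehat Y=H+\eps\sigma\dot H+\bO(\eps^2)$, which is~\eqref{eq:Yloc}.

It follows that $\eta(\sigma)=\ol\eta(\sigma)+\bO(\eps^3)$. Consequently $u(\sigma)$ and $\ol u(\sigma)$ both equal $u_0+\eps\sigma u_1+\bO(\eps^2)$, for one bounded $u_1=u_1(\xi)$. Using~\eqref{eq:switch} once more,
\[
\int_0^1v\,d\sigma=1-2(\sigma_2-\sigma_1)=\frac{u(\sigma_1)+u(\sigma_2)}2=\int_0^1\ol u\,d\sigma+\bO(\eps^2).
\]
Finally, we subtract the equations of $x$ and $\ol x$ and use~\eqref{eq:first}:
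\[
x(1)-\ol x(1)=\eps g\int_0^1(v-\ol u)\,d\sigma
+\eps^2\int_0^1\Bigl[\bigl(f'g+(u_0+s_0)g'g\bigr)s_1+g'(f+gu_0)\,\sigma s_0\Bigr]d\sigma+\bO(\eps^3).
\]
The first term is $\bO(\eps^3)$, and the second vanishes by~\eqref{eq:moments}. This proves~\eqref{eq:third}.
\end{proof}

\begin{lemma}\label{lem:modified}
There are $F_1,F_2,\ldots\in\Cb$, with $F_1=0$, such that $F^{[p]}:=\sum_{j<p}\eps^jF_j$ satisfies $Q=\varphi^\eps_{F^{[p]}}+\Os(\eps^{p+1})$ for every $p\ge1$.
\end{lemma}
\begin{proof}
The case $p=1$ follows from $A(\xi,0,0)=(F_0(\xi),1)$. Assume the claim for $p$. The difference $Q-\varphi^\eps_{F^{[p]}}$ is expandable by Lemma~\ref{lem:graph}, and has no time component. It therefore equals $\eps^{p+1}(F_p,0)+\Os(\eps^{p+2})$ for some $F_p\in\Cb$. Adding $\eps^pF_p$ to the field changes its time-$\eps$ flow by $\eps^{p+1}(F_p,0)+\Os(\eps^{p+2})$, which gives the claim for $p+1$. By~\eqref{eq:third}, $F_1=0$.
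\end{proof}

We now remove the remainder. No convergence of the series $\sum\eps^jF_j$ is involved: we stop at order $N$, correct finitely many Taylor coefficients at the equilibrium, and absorb the rest in a change of variables. Under (A3) the variable $t$ plays no role, and we omit it.

\begin{lemma}\label{lem:exact}
Assume (A3), and let $\mathcal K$ be the closure of the union of the ideal forward orbits from $K$. For small $\eps$, there are a smooth field $F_\eps=F^{[N]}+\Os(\eps^N)$ and a $C^N$ diffeomorphism $\Lambda$ with $\|\Lambda-\id\|_N=\bO(\eps^N)$, such that $Q\circ\Lambda=\Lambda\circ\varphi^\eps_{F_\eps}$ on a neighborhood of $\mathcal K$ that does not depend on $\eps$.
\end{lemma}
\begin{proof}
\emph{Step 1: constants.} The set $\mathcal K$ is compact, contains $X_*$ and lies in its basin. Choose a bounded open $U\supset\mathcal K$ with closure in the basin. There are $C,\lambda_1>0$ such that every field $V$ close enough to $F_0$ in $C^1$ has an equilibrium $X_V$ with
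\begin{equation}\label{eq:decay}
|\varphi_V^s(z)-X_V|\le Ce^{-\lambda_1s},\qquad z\in U,\ s\ge0.
\end{equation}
Indeed, a quadratic Lyapunov function of $F_0'(X_*)$ defines a small ellipsoid around $X_*$ that all these flows preserve and contract at a common rate. By compactness and continuous dependence, they bring $U$ into it within a common time. Set $L:=1+\sup\|F_0'\|$, and fix an integer $\ell\ge N$, independent of $\eps$, with
\begin{equation}\label{eq:ell}
(\ell+1-N)\lambda_1\ge(2N+1)L+1.
\end{equation}

\emph{Step 2: matching Taylor polynomials.} Since $(Q-\id)/\eps=F_0+\Os(\eps)$ and $F_0'(X_*)$ is invertible, $Q$ has a fixed point $X_\eps=X_*+\bO(\eps)$. Let $\chi$ be a smooth compactly supported function equal to $1$ near $X_*$. For $\Pi$ in the unit ball of the finite-dimensional space of polynomial vector fields of degree at most $\ell$, set $V:=F^{[N]}+\chi\Pi$. Let $\mathcal T(\Pi)$ be the Taylor polynomial of degree $\ell$ at $X_\eps$ of $(\varphi_V^\eps-Q)/\eps$. By Lemma~\ref{lem:modified}, $\mathcal T(0)=\bO(\eps^N)$. Moreover,
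\[
\frac{\varphi_V^\eps-\id}\eps=V+\eps\int_0^1(1-s)\,(V'V)\circ\varphi_V^{\eps s}\,ds,
\]
and the derivatives of the integral with respect to the state and to $\Pi$ are bounded uniformly in $\eps$. Hence $\Pi\mapsto\Pi-\mathcal T(\Pi)$ has Lipschitz constant $\bO(\eps)$, and has a fixed point $\Pi_\eps=\bO(\eps^N)$.

Set $F_\eps:=F^{[N]}+\chi\Pi_\eps$ and $\varphi:=\varphi_{F_\eps}^\eps$. The maps $\varphi$ and $Q$ agree at $X_\eps$ up to order $\ell$. In particular $\varphi(X_\eps)=X_\eps$, so \eqref{eq:decay} holds for $V=F_\eps$ with $X_V=X_\eps$. The map $E:=Q^{-1}\circ\varphi-\id$ is $\Os(\eps^{N+1})$, and its derivatives of order $0,\dots,\ell$ vanish at $X_\eps$. Taylor's formula and~\eqref{eq:decay} give
\begin{equation}\label{eq:flat}
\bigl\|(D^jE)\bigl(\varphi^k(z)\bigr)\bigr\|\le C\eps^{N+1}e^{-(\ell+1-N)\lambda_1k\eps},\qquad z\in U,\ 0\le j\le N,\ k\ge0.
\end{equation}

\emph{Step 3: growth of iterates.} Let $T$ be $\varphi$ or $Q^{-1}$. Then $T-\id=\Os(\eps)$ and $\|DT\|\le e^{L\eps}$. We claim that
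\begin{equation}\label{eq:growth}
\sup\|D^j(T^k)\|\le Ce^{jLk\eps},\qquad1\le j\le N+1,\ k\ge0.
\end{equation}
This is clear for $j=1$. Let $j\ge2$, assume the claim for lower orders, and call $p_k$ the left-hand side. In the chain rule for $T\circ T^k$, every term other than $DT\,D^j(T^k)$ contains a derivative of $T$ of order at least two, which is $\bO(\eps)$. So $p_0=0$ and $p_{k+1}\le e^{L\eps}p_k+C\eps e^{jLk\eps}$. It follows that
\[
p_k\le Ce^{jLk\eps}\,\eps\sum_{i\ge1}e^{-(j-1)Li\eps}\le\frac{C}{(j-1)L}\,e^{jLk\eps},
\]
which proves~\eqref{eq:growth}.

\emph{Step 4: the conjugacy.} As in~\cite{Sternberg,Nelson}, consider $\Lambda_k:=Q^{-k}\circ\varphi^k$. We have
\[
\Lambda_{k+1}-\Lambda_k=\Bigl[\Bigl(\int_0^1D(Q^{-k})\circ(\id+sE)\,ds\Bigr)E\Bigr]\circ\varphi^k.
\]
Differentiate this at most $N$ times. Each term contains a factor bounded by~\eqref{eq:flat}. By~\eqref{eq:growth}, the derivative of $Q^{-k}$ contributes at most $Ce^{(N+1)Lk\eps}$, and the derivatives of $\varphi^k$ contribute together at most $Ce^{NLk\eps}$. The other factors are bounded. In view of~\eqref{eq:ell},
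\[
\|\Lambda_{k+1}-\Lambda_k\|_{C^N(U)}\le C\eps^{N+1}e^{-k\eps}.
\]
The sum over $k$ is $\bO(\eps^N)$. Thus $\Lambda_k$ converges in $C^N(U)$ to a map $\Lambda$ with $\|\Lambda-\id\|_{C^N(U)}=\bO(\eps^N)$. Passing to the limit in $Q\circ\Lambda_{k+1}=\Lambda_k\circ\varphi$ gives $Q(\Lambda(z))=\Lambda(\varphi(z))$ whenever $z,\varphi(z)\in U$.

Finally, multiply $\Lambda-\id$ by a fixed cutoff supported in $U$ and equal to $1$ near $\mathcal K$. The new map $\Lambda$ is $C^1$-close to the identity on the whole space, hence a diffeomorphism. As $\varphi-\id=\bO(\eps)$, the conjugacy persists on a fixed neighborhood of $\mathcal K$.
\end{proof}

\begin{lemma}\label{lem:stab}
Assume (A2), and let $C_1>0$. There is $C_2$ such that the following holds for all small enough $\eps,\mu>0$. Let $(d_k)$ be a sequence with $|d_0|\le C_1\mu$, and let $\Delta_k:=\max_{i\le k}|d_i|$. If
\[
|d_{k+1}-R(t_{k+1},t_k)d_k|\le C_1\eps\bigl((\eps+\Delta_k)\Delta_k+\mu\bigr)
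\]
for all $k<k_1$, then $\Delta_{k_1}\le C_2\mu$.
\end{lemma}
\begin{proof}
The sum $\eps\sum_{i\ge0}e^{-\lambda i\eps}$ is bounded. Variation of constants and (A2) thus give $\Delta_{k+1}\le C\bigl((\eps+\Delta_k)\Delta_k+\mu\bigr)$, with $C\ge C_1$ independent of $k$. If $2C(\eps+2C\mu)\le1$, induction yields $\Delta_k\le2C\mu$.
\end{proof}

\begin{remark}
The theorem of~\cite{SCMR} feeds back, instead of $\widehat Y$, a function $\ol H$ of the state that is specified only up to $\bO(\eps^2)$. With our $H$, one such function is the solution $Y$ of the contracting equation
\[
Y=H\bigl(x-\eps g(x)s_1(\alpha(\eta,Y,t),\sigma)\bigr).
\]
For this feedback, Theorem~\ref{thm:main} holds without the term $\eps^2e^{-t/\eps}$, so that (ii) becomes an identity for every $X(0)\in K$. Indeed, along any solution $Y$ and $u$ are $\bO(\eps)$-Lipschitz in $\sigma$, so there is one transversal crossing per ramp. Between crossings, $s_1$ is one of the three polynomials in~\eqref{eq:s1}, and $Y$ is smooth by the implicit function theorem. Lemma~\ref{lem:map} therefore holds with no variable $w$, and Lemma~\ref{lem:graph} is not needed. In Lemma~\ref{lem:second}, \eqref{eq:Yloc} follows directly from~\eqref{eq:first}. The rest of the proof is unchanged.
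\end{remark}

\section{Demodulation in closed loop}\label{sec:demod}
We now estimate the signal $\widehat Y$ that the controller receives, first with exact samples and then with noisy ones.

\begin{theorem}\label{thm:demod}
Under (A1) and (A2), for small $\eps$ and admissible data,
\begin{equation}\label{eq:Yhat}
\widehat Y(t)=H\bigl(\ol x(t)\bigr)+\bO\bigl(\eps^2+\eps e^{-t/\eps}\bigr),\qquad t\ge0.
\end{equation}
Moreover, there is $c_0>0$ with the following property. If every sample of $y$ has an error of at most $\delta\le c_0\eps^r$, the loop still has two switchings per period. For all $t\ge0$, $X$ and $\widehat Y$ then differ by $\bO(\delta\eps^{-r})$ from their values in the noise-free loop with the same initial data.
\end{theorem}

After start-up, the error on $L_gh$ is thus $\bO(\eps^2)$, against $\bO(\eps)$ in~\cite[Theorem 2]{SCMR}. For $r=1$, the noise may be a fixed small multiple of $\eps$, which is the order of the ripple.

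\begin{proof}
By~\eqref{eq:phase}, on the $k$th period $\widehat Y$ differs by $\bO(\eps4^{-k})$ from its value in the period starting at $(\zeta_k,W(\zeta_k))$. The proof of Theorem~\ref{thm:main} gave $\pi_X\zeta_k=\ol X(t_k)+\bO(\eps^2)$. So \eqref{eq:Yloc} implies~\eqref{eq:Yhat}.

Set $\mu:=\delta\eps^{-r}$. Let $d_k$ and $\omega_k$ be the changes in $X(t_k)$ and $w_k$ caused by the errors, so that $d_0=0$ and $\omega_0=0$. As long as $|w_k+\omega_k|\le\rho$, Lemma~\ref{lem:map} gives $|\omega_{k+1}|\le\frac14|\omega_k|+C\eps|d_k|+C\mu$. Hence $|\omega_k|\le C(\eps\Delta_k+\mu)$, with $\Delta_k$ as in Lemma~\ref{lem:stab}. The noise-free solution has $X(t_k)=\ol X(t_k)+\bO(\eps)$ and $w_k=\bO(\eps)$. Since $A(\xi,0,0)=(F_0(\xi),1)$, the first equation of~\eqref{eq:map} yields
\[
d_{k+1}=R(t_{k+1},t_k)d_k+\eps\,\bO\bigl((\eps+|d_k|)|d_k|+|\omega_k|\bigr).
\]
By Lemma~\ref{lem:stab}, $d_k$ and $\omega_k$ are $\bO(\mu)$. If $c_0$ is small, the condition $|w_k+\omega_k|\le\rho$ therefore propagates to all $k$. The Lipschitz statement of Lemma~\ref{lem:map} and formula~\eqref{eq:demod} extend the bounds to all times.
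\end{proof}

\section{Examples}\label{sec:examples}
The first example illustrates the larger measurement vector, and the other two mark the limits of Theorem~\ref{thm:main}. In all three, the data are cut off as in Remark~\ref{rem:cutoff}.

Consider first the following variant of the example of~\cite{SCMR}:
\[
\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u,\qquad y=x_1x_2.
\]
Here $L_gh\equiv0$ and $h'(0)=0$, so no smooth law using only $h$ and $L_gh$ gives an ideal loop with a Hurwitz equilibrium at $x=0$. On the other hand, $L_{f_\pm}^2h=3x_2x_3\pm x_1$, so $x_1$ is a linear function of $H$ for $r=2$. Any stabilizing linear observer-controller based on $x_1$ satisfies (A3). Theorem~\ref{thm:main}(ii) then applies on every compact set of initial states for which $\sup|\ol u|<1$.

The second example shows that the ideal loop has to be corrected at order $\eps^2$, whatever the implementation.

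\begin{proposition}
Let $\dot x_1=v$ and $\dot x_2=(x_1^2-1)x_2$, with $x(0)=(0,1)$. If $v$ takes the values $\pm1$ and switches at most twice per period, then
\[
x_2(t_k)\ge\exp\bigl(-(1-\eps^2/324)\,t_k\bigr),\qquad k\ge0.
\]
\end{proposition}
\begin{proof}
Each period contains an interval of length $\eps/3$ on which $x_1$ has constant slope $\pm1$. The integral of $x_1^2$ over it is at least $(\eps/3)^3/12=\eps^3/324$.
\end{proof}

Take $y=x_1$ and the law $\ol u=-\ol x_1$, which satisfies (A3). The ideal solution is $(0,e^{-t})$, so the order $\eps^2$ in Corollary~\ref{cor} cannot be improved. Nor can \eqref{eq:exact} hold with $F_0$ in place of $F_\eps$, for any Lipschitz $\Psi_\eps$. Indeed, two ideal solutions approach each other at least as fast as a multiple of $e^{-t}$, whereas the implemented solutions from $(0,0)$ and $(0,1)$ do not.

The last example shows that time invariance matters in part~(ii). For a law that is periodic in $t$, our construction gives a field $F_\eps$ with the same period, and one might hope to remove the term $\eps^N$ from~\eqref{eq:allorders} within this class.

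\begin{proposition}
Let $\dot x=(u-1)x$, $\alpha=\frac12\cos t$ and $K=[0,1]$, so that (A2) holds. There are arbitrarily small $\eps$ for which Theorem~\ref{thm:main}(i) becomes false if the term $\eps^N$ is deleted from~\eqref{eq:allorders} and $F_\eps$ is required to be $2\pi$-periodic in $t$.
\end{proposition}
\begin{proof}
Let $v(t):=\PWM(\frac12\cos t,t/\eps)$. The solutions from $0$ and $1$ are $0$ and $x(t)=\exp\int_0^t(v-1)\ge e^{-2t}$. Suppose they are represented, without the term $\eps^N$, by solutions $z$ and $\tilde z$ of a $2\pi$-periodic field $F_\eps$. As $\Psi_\eps$ is bi-Lipschitz and $\eps<\frac12$, the ratio $|z-\tilde z|/x$ is bounded above and below for large $t$.

By~\eqref{eq:F}, the interval $[-2,2]$ is forward invariant and $\partial_zF_\eps\le-\frac14$ on it. So $z$ and $\tilde z$ converge exponentially to one periodic solution. The derivative of $\log|z-\tilde z|$ is then a periodic function plus an integrable one. Consequently, for some constant $\gamma$, the function $I(t):=\int_0^t(v-\gamma)$ is bounded on $t\ge0$. We show that this fails for suitable $\eps$.

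For odd $j\ge1$, the $j$th Fourier coefficient of $\PWM(u,\cdot)$ is $\pm\frac2{\pi j}\cos\frac{\pi ju}2$. By the Jacobi--Anger formula, the coefficient $c_{jl}$ of $e^{i(2\pi j\sigma-2lt)}$ in $\PWM(\frac12\cos t,\sigma)$ has modulus
\[
|c_{jl}|=\frac2{\pi j}\Bigl|J_{2l}\Bigl(\frac{\pi j}4\Bigr)\Bigr|.
\]
It is nonzero for $l\ge j$, because the Bessel function $J_\nu$ has no zero in $(0,\nu]$ \cite[\S15.3]{Watson}. Suppose $\beta:=\pi/\eps$ is irrational. By equidistribution on the torus, the time average of $v(t)e^{-2i(j\beta-l)t}$ is $c_{jl}$. An integration by parts gives
\[
|c_{jl}|\le2\,|j\beta-l|\,\sup|I|.
\]
For each integer $p\ge1$, consider the set of $\beta>1$ such that $|j\beta-l|<|c_{jl}|/p$ for some odd $j$ and some $l\ge j$. It is open, and it is dense since it contains the fractions $l/j>1$ with odd denominator. By Baire's theorem, arbitrarily large irrational $\beta$ belong to all these sets. For such $\beta$, the function $I$ is unbounded.
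\end{proof}

\section*{Conclusion}
For a smooth single-input plant under fast, unsaturated PWM, virtual measurements can be demodulated and fed back with a closed-loop error of second order, once the ripple is accounted for. If the ideal loop is exponentially stable, the implemented loop can be averaged to every order for all times. If it is time-invariant and converges to a Hurwitz equilibrium, the averaging is exact apart from the start-up of the demodulator. The proofs rely on the switching instants being separated from one another. They do not cover saturation, nor multi-input modulators in which two channels may switch simultaneously, since the one-period map need not be smooth in these cases.

\begin{thebibliography}{99}
\bibitem{JL} P.~Jansen and R.~Lorenz, ``Transducerless position and velocity estimation in induction and salient AC machines,'' \emph{IEEE Trans. Industry Applications}, vol.~31, pp.~240--247, 1995.
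\bibitem{CL} M.~Corley and R.~Lorenz, ``Rotor position and velocity estimation for a salient-pole permanent magnet synchronous machine at standstill and high speeds,'' \emph{IEEE Trans. Industry Applications}, vol.~34, pp.~784--789, 1998.
\bibitem{Combes} P.~Combes, A.~K. Jebai, F.~Malrait, P.~Martin, and P.~Rouchon, ``Adding virtual measurements by signal injection,'' in \emph{American Control Conference}, 2016, pp.~999--1005.
\bibitem{SCMR} D.~Surroop, P.~Combes, P.~Martin, and P.~Rouchon, ``Adding virtual measurements by PWM-induced signal injection,'' in \emph{American Control Conference}, 2020, pp.~2692--2698; arXiv:2004.07656.
\bibitem{IECON} D.~Surroop, P.~Combes, P.~Martin, and P.~Rouchon, ``Sensorless rotor position estimation by PWM-induced signal injection,'' in \emph{IECON}, 2020, pp.~367--372; arXiv:2009.04830.
\bibitem{Demod} D.~Surroop, P.~Combes, and P.~Martin, ``Error analysis of a demodulation procedure for multicarrier signals with slowly-varying carriers,'' arXiv:2011.12853, 2020.
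\bibitem{Third} D.~Surroop, P.~Combes, P.~Martin, and P.~Rouchon, ``Third-order virtual measurements with signal injection,'' in \emph{IEEE Conference on Decision and Control}, 2019.
\bibitem{SVM} J.~Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. Springer, 2007.
\bibitem{Neishtadt} A.~I. Neishtadt, ``The separation of motions in systems with rapidly rotating phase,'' \emph{J. Appl. Math. Mech.}, vol.~48, pp.~133--139, 1984.
\bibitem{GV} V.~Gelfreich and A.~Vieiro, ``Discrete averaging for discrete time dynamical systems,'' arXiv:2603.10737, 2026.
\bibitem{LB} B.~Lehman and R.~M. Bass, ``Extensions of averaging theory for power electronic systems,'' \emph{IEEE Trans. Power Electronics}, vol.~11, pp.~542--553, 1996.
\bibitem{AES} H.~Abdelfattah, S.~A. Eisa, and P.~Stechlinski, ``Nonsmooth higher-order averaging theory with application to extremum seeking optimization and control,'' arXiv:2606.00969, 2026.
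\bibitem{LNR} J.~Llibre, D.~D. Novaes, and C.~A.~B. Rodrigues, ``Averaging theory at any order for computing limit cycles of discontinuous piecewise differential systems with many zones,'' arXiv:1607.04086, 2016.
\bibitem{ZB} A.~Zuyev and P.~Benner, ``Periodic solutions of nonlinear control systems with switching: a Lie-algebraic and contraction approach,'' arXiv:2603.20935, 2026.
\bibitem{Sternberg} S.~Sternberg, ``Local contractions and a theorem of Poincar\'e,'' \emph{Amer. J. Math.}, vol.~79, pp.~809--824, 1957.
\bibitem{Nelson} E.~Nelson, \emph{Topics in Dynamics I: Flows}. Princeton University Press, 1969.
\bibitem{LLZ} W.~Li, J.~Llibre, and X.~Zhang, ``Extension of Floquet's theory to nonlinear periodic differential systems and embedding diffeomorphisms in differential flows,'' \emph{Amer. J. Math.}, vol.~124, pp.~107--127, 2002.
\bibitem{HPS} M.~Hirsch, C.~Pugh, and M.~Shub, \emph{Invariant Manifolds}, Lecture Notes in Mathematics 583. Springer, 1977.
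\bibitem{HLW} E.~Hairer, C.~Lubich, and G.~Wanner, \emph{Geometric Numerical Integration}, 2nd ed. Springer, 2006.
\bibitem{Schroedl} M.~Schroedl, ``Sensorless control of AC machines at low speed and standstill based on the `INFORM' method,'' in \emph{IEEE Industry Applications Conference}, 1996, pp.~270--277.
\bibitem{Hua} Y.~Hua, M.~Sumner, G.~Asher, Q.~Gao, and K.~Saleh, ``Improved sensorless control of a permanent magnet machine using fundamental pulse width modulation excitation,'' \emph{IET Electric Power Applications}, 2011, doi:10.1049/iet-epa.2010.0108.
\bibitem{Watson} G.~N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press, 1944.
\end{thebibliography}
\end{document}
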